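# Proportionally Fair Kernels: Certified Robustness against Unlimited Graph Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph injection attack (GIA) has two budgets: the number $\rho$ of injected nodes and the degree $\tau$ of each. Existing certificates expire at a finite $\rho$. We show that the budget on $\rho$ can be removed, and we determine the cost of $\tau$.

Consider a graph with degree scale $d$, class separation $\theta$ and spectral noise $\sigma$, together with a constant number of labeled nodes unknown to the attacker. We give a polynomial-time node classifier whose certified error is small whenever $\tau\ll d\theta/\sigma$, *for every number of injected nodes*. For two classes the error is $O(\tau\sigma/(d\theta))$, and we prove that this rate is optimal.

The same method filters an attacked $n$-node expander down to $O(n)$ nodes while losing about a $\sqrt{\tau\sigma}/d$ fraction of the genuine ones. An attack built from Grassmann graphs shows that this fraction is asymptotically optimal, including its leading constant.

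## 1. Introduction

Graph learning is often deployed on platforms where anyone can open an account. An attacker there cannot rewire other users, but can create nodes and connect them. Lai, Zhu, Pan and Zhou [1] gave the first certificate for general node classification against such attacks. Their attacker injects at most $\rho$ nodes, each of degree at most $\tau$.

The two budgets have different standing. A platform can observe and cap the degree of an account. It cannot observe how many accounts belong to one attacker. This raises our question: *can the degree budget alone support a certificate?*

**Can existing methods reach this regime?** There are two natural candidates.

1. *Randomized smoothing.* The certificate of [1] needs all injected edges to be deleted with probability above $1/2$. If an edge survives smoothing with probability $\pi$, this forces $\rho<(\ln 2)/\pi$, however large or well clustered the graph is. The collective certificate of [2] also needs a finite $\rho$.
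2. *Robust graph partitioning.* These guarantees assume that malicious nodes are a minority [5–7], or deteriorate as the genuine fraction shrinks [9, 10]. Classical Sybil defenses allow many fake nodes, but only $O(n/\log n)$ edges between fake and genuine ones [11, 12].

In our setting the genuine nodes may be a vanishing fraction of the graph, and each of them may have mostly fake neighbors.

**Our solution.** We compute a similarity kernel from the attacked graph and let a few labeled nodes vote with it. The kernel solves one convex program. A spectral constraint limits the similarity between different genuine classes. A *proportionally fair* objective, the sum of the logarithms of the similarities along edges, keeps the similarity within each genuine class large. The optimality condition for this objective is local: it involves the degrees of the genuine nodes, and the number of injected nodes never appears.

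**Implications.** Take a two-class block model with constant homophily and degree $d\gtrsim\log n$. Injected nodes of typical degree cause error $O(1/\sqrt d)$, in any quantity. The error stays small until their degree approaches $d^{3/2}$.

Our contributions are as follows.

- We certify node classification against unlimited injection, for any number of classes and under both evasion and poisoning (Theorem 1).
- For two classes, we show that the optimal certified error is $\Theta(\min\{1,\tau\sigma/(d\theta)\})$ (Theorems 2 and 4).
- For filtering the attacked graph down to linear size, we show that the optimal loss is $(1+o(1))\min\{1,\sqrt{\tau\sigma}/d\}$ (Theorems 3 and 5). Filtering therefore breaks down at $\tau=(1+o(1))\,d^2/\sigma$.
- We show that a bounded labeled set has to be hidden from the attacker (Proposition 1).

**Organization.** Sections 2 and 3 define the model. Section 4 gives the certificates, Section 5 their implementation, and Section 6 the matching attacks. Sections 7–9 cover related work, limitations and conclusions. Appendix A contains the full proofs.

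## 2. Background

### 2.1. Node Classification in Homophilous Graphs

Let $G$ be a simple undirected graph with node set $\mathcal V$, $|\mathcal V|=n$, adjacency matrix $A$ and labels $y:\mathcal V\to\{1,\dots,C\}$. We write $\|\cdot\|$ for the spectral norm.

Let $0<\theta\le d\le n$, $\sigma>0$ and $\mu\ge1$. We call $G$ **$(d,\theta,\sigma)$-homophilous with spread $\mu$** if $A=\bar A+W$ for symmetric matrices with $\|W\|\le\sigma$ and

$$
\frac dn\le\bar A_{uv}\le\frac{\mu d}{n}\ \text{ if }y_u=y_v,\qquad \bar A_{uv}\le\frac{d-\theta}{n}\ \text{ if }y_u\ne y_v .
$$

It is **uniformly** homophilous if $\bar A$ equals $d/n$ within classes and $(d-\theta)/n$ across them.

This is a deterministic condition. A stochastic block model with these edge probabilities and $d\ge\log n$ satisfies it with $\sigma=O(\sqrt d)$, with high probability [14].

### 2.2. Entrywise Products

We write $\circ$ for the entrywise product, $\succeq$ for the semidefinite order, and $\mathbf 1_T$ for the indicator vector of $T$. Applying the Schur product theorem to $\|W\|I\pm W$ gives

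$$
P\succeq0,\ \ \max_vP_{vv}\le1\quad\Longrightarrow\quad\|W\circ P\|\le\|W\|. \tag{1}
$$

## 3. Problem Statement

### 3.1. Threat Model

As in [1], $B_{\rho,\tau}(G)$ consists of the graphs obtained from $G$ by adding at most $\rho$ nodes, each of degree at most $\tau$ and with arbitrary features. Edges between genuine nodes are unchanged. We study

$$
B_{\infty,\tau}(G):=\bigcup_{\rho\ge0}B_{\rho,\tau}(G).
$$

A genuine node may receive any number of injected edges. The attacker knows $G$, all labels and the defense, and has unlimited computing power.

### 3.2. Goal of Provable Defense

The defender receives the attacked graph $G'$, with adjacency matrix $A'$, and the parameters $n,d,\theta,\sigma,\tau$. It also receives $\ell\ge1$ **trusted nodes** $s_1,\dots,s_\ell$ with their labels. These are independent uniform samples from $\mathcal V$, independent of $G'$. They could be a confidential training set, or a sample verified after the attack. This is the semi-verified setting of [9].

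The defender has no other information about which nodes are genuine. For a classifier $g$, we want to bound

$$
\operatorname{err}(g):=\mathbb E\Big[\frac1n\,\big|\{v\in\mathcal V:g_v(G')\ne y_v\}\big|\Big]
$$

for every $G'\in B_{\infty,\tau}(G)$. The expectation is over the trusted nodes and any randomness of $g$. The guarantee is collective, as in [2, 4]. Nothing is trained on clean data, so it covers evasion and poisoning alike.

## 4. Certified Robustness against Unlimited GIA

### 4.1. The Fair Kernel

Call a node **heavy** if its degree in $G'$ exceeds $\tau$, and **light** otherwise. For $G'\in B_{\infty,\tau}(G)$, every heavy node is genuine. Let $\Omega$ be $A'$ with all heavy–light edges removed.

The **fair kernel** $P$ solves the following program over symmetric matrices $P,Q$ indexed by the nodes of $G'$:

$$
\begin{aligned}
\max\quad&\sum_{u,v:\ \Omega_{uv}=1}\ln P_{uv}\\
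\text{s.t.}\quad&P\succeq0,\qquad P_{uv}\ge0,\qquad P_{vv}=1,\\
&Q_{uv}\ge\tfrac dn P_{uv}\ \ (u\ne v),\qquad \|A'\circ P-Q\|\le\sigma .
\end{aligned}\tag{2}
$$

The last line requires similar nodes to be linked at the within-class density, up to spectral noise. Any feasible point within $1/8$ of the optimum suffices. The classifier is

$$
g_v(G'):=\arg\max_c\sum_{i:\ y_{s_i}=c}P_{vs_i}. \tag{3}
$$

### 4.2. Condition for Certified Robustness

Throughout this section, let

$$
\varepsilon:=\mu\,\frac{\tau}{d}\Big(\frac{12\sigma}{\theta}+\frac4\ell\Big).
$$

**Theorem 1.** *Let $G$ be $(d,\theta,\sigma)$-homophilous with spread $\mu$ and $C$ classes. Let $\tau\ge d$ be at least the maximum degree of $G$. For every $G'\in B_{\infty,\tau}(G)$, the classifier (3) satisfies*

$$
\operatorname{err}(g)\le 2C\,\varepsilon^{2/5}.
$$

*Proof (Sketch).* On genuine pairs, $Q$ is within $2\sigma$ of $\bar A\circ P$. Across classes it exceeds $\bar A\circ P$ by at least $(\theta/n)P$, so cross-class similarity is small. Within a class, we can add any nonnegative rank-one matrix $xx^\top$ to $P$ and renormalize the diagonal without losing feasibility. Optimality then bounds the matrix with entries $1/P_{uv}$ on the class's edges in $\Omega$. Expansion transfers this bound from edges to pairs. See Appendix A.1. ∎

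Theorem 2 of [1] also assumes that the attack at most doubles the degree of a genuine node. Under a restriction of this kind, both budgets on the injected nodes can be dropped.

**Corollary 1.** *Let $G$ be $(d,\theta,\sigma)$-homophilous with spread $\mu$ and class sizes $n_1,\dots,n_C$. Inject any number of nodes of any degrees, so that every genuine node ends with degree at most $\tau$, where $\tau\ge d$. Then $\operatorname{err}(g)\le\varepsilon\sum_c(n/n_c)^{3/2}$.*

### 4.3. Improving the Certificate for Two Classes

The exponent $2/5$ arises when the heavy or the light part of a class is small. For two classes we can avoid this loss, because a large set of heavy nodes is itself a clean reference.

Let $H$ be the set of heavy nodes. If $|H|<8n\sigma/\theta$, keep the fair kernel. Otherwise, put $S=A'-\frac{d-\theta/2}{n}\mathbf 1\mathbf 1^\top$ and let $\zeta$ be a unit eigenvector for the largest eigenvalue of $S_{HH}$, extended by zeros. Set $P_{uv}=1$ if $(S\zeta)_u$ and $(S\zeta)_v$ have the same sign, and $P_{uv}=0$ otherwise, counting zero as positive. In both cases, vote by (3).

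**Theorem 2.** *Let $G$ be uniformly $(d,\theta,\sigma)$-homophilous with two classes, each of size at least $n/3$, and let $\tau\ge d$. For every $G'\in B_{\infty,\tau}(G)$, this classifier satisfies*

$$
\operatorname{err}(g)\le200\,\frac\tau d\Big(\frac\sigma\theta+\frac1\ell\Big).
$$

*Proof (Sketch).* A small $H$ can be counted as errors. A large $H$ classifies almost every genuine node through edges that the attacker cannot alter. See Appendix A.2. ∎

### 4.4. Certificate for Sybil Filtering

A platform may also want to discard injected nodes before running other models. A **filter** receives $G'$ and the trusted nodes, and accepts a set of nodes. Its **loss** is the expected fraction of genuine nodes that it rejects. As in Sybil defense [11, 12], we take the genuine graph to be an expander:

$$
\big\|A-\tfrac dn\mathbf 1\mathbf 1^\top\big\|\le\sigma. \tag{4}
$$

Fix $\alpha\in(0,1]$. Over symmetric matrices indexed by the light nodes, solve to additive accuracy $\alpha^2/8$:

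$$
\begin{aligned}
\max\quad&\sum_{u,v:\ A'_{uv}=1}\ln P_{uv}-\tau\operatorname{tr}P-\frac{\alpha\tau}{n}\sum_{u,v}P_{uv}\\
\text{s.t.}\quad&P\succeq0,\qquad P_{uv}\ge0,\qquad P_{vv}\le1,\qquad \sum_uP_{uv}\le n/\alpha .
\end{aligned}\tag{5}
$$

Extend $P$ by zeros. Accept every heavy node, and every $v$ with $\frac1\ell\sum_iP_{vs_i}\ge\alpha\sigma/(2d)$.

**Theorem 3.** *Let $G$ satisfy (4). For every $G'\in B_{\infty,\tau}(G)$, the filter accepts at most $\big(1+\frac{2d}{\alpha^2\sigma}\big)n$ nodes, and its loss is at most*

$$
(1+2\alpha)\frac{\sqrt{\tau\sigma}}{d}+\frac\sigma d+\exp\Big(-\frac{\alpha\sigma\ell}{8d}\Big).
$$

*Proof (Sketch).* Suppose a $\beta$ fraction of the genuine nodes is light and has little similarity to $\mathcal V$. These nodes span average degree about $\beta d$. Fairness gives them similarity about $(\beta d)^2/\tau$ per node along those edges, whereas (4) allows only about $\sigma$. See Appendix A.3. ∎

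## 5. Implementation

**Algorithm 1: Classification with the fair kernel**

*Input:* $G'$, the parameters, and the labeled trusted nodes.

1. Mark the nodes of degree above $\tau$ and form $\Omega$.
2. Solve (2) to additive accuracy $1/8$.
3. Return the vote (3) at every node.

Programs (2) and (5) maximize a concave function over a bounded region given by semidefinite constraints. If $G'$ has $N$ nodes, then (2) is strictly feasible at

$$
P=(1-t)I+t\mathbf 1\mathbf 1^\top,\qquad Q=\tfrac{2dt}{n}(\mathbf 1\mathbf 1^\top-I),\qquad t=\min\{\tfrac12,\tfrac{\sigma}{6N}\}.
$$

Program (5) is strictly feasible at $(I+\mathbf 1\mathbf 1^\top)/(4N)$. The ellipsoid method [15] therefore reaches the required accuracy in time polynomial in $N$ and the bit length of the parameters.

As in [1], the certificate is evaluated on the clean graph. Given $d,\theta,\mu$, the smallest valid $\sigma$ is the value of a semidefinite program. In the uniform case it is a single spectral norm. One may also take $y$ to be the clean predictions of any base model, in which case the theorems bound the disagreement with that model.

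## 6. Evaluation of Optimality

We compare the certificates with the best possible defense. The lower bounds allow randomized defenses with unlimited running time, and they use graphs with constant features. The condition $\sigma\gtrsim\sqrt d$ below is mild: in a large sparse graph, a column of $W$ already has norm about the square root of the node's degree.

### 6.1. Node Classification

**Theorem 4.** *There are absolute constants $c_0,c>0$ with the following property. Let $d\ge c_0$, $0<\theta\le d$, $\sigma\ge c_0\sqrt d$ and $\tau\ge c_0d$. For every $\ell$ and infinitely many $n$, every classifier has*

$$
\operatorname{err}(g)\ge c\,\min\Big\{1,\frac{\tau\sigma}{d\theta}\Big\}
$$

*on some $n$-node graph $G$ as in Theorem 2 and some $G'\in B_{\infty,\tau}(G)$ of maximum degree at most $\tau$.*

*Proof (Sketch).* We overlay many candidate clean graphs, one for each linear function $z$. Each node reveals a few values of $z$. Adjacent nodes together reveal whether their labels agree, but a bounded sample leaves many labels undetermined. See Appendix A.5. ∎

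For these parameters and any fixed $\ell\ge\theta/\sigma$, Theorems 2 and 4 match up to an absolute constant.

### 6.2. Sybil Filtering

**Theorem 5.** *For every $\alpha\in(0,1)$ there is $c_\alpha$ with the following property. Let $\tau\ge c_\alpha d$ and $c_\alpha\sqrt d\le\sigma\le d$. For all $\ell,M$ and infinitely many $n$, every filter that accepts at most $Mn$ nodes has loss at least*

$$
(1-\alpha)\min\Big\{1,\frac{\sqrt{\tau\sigma}}{d}\Big\}
$$

*on some $n$-node graph $G$ satisfying (4) and some $G'\in B_{\infty,\tau}(G)$.*

*Proof (Sketch).* Place a sparsified Grassmann graph over $\mathbb F_h$ on a $\beta$ fraction of the nodes. This costs $\beta d/h$ in spectral noise. The attacker can give each of these nodes arbitrarily many look-alikes of degree about $h\beta d$. Take $h\approx\sqrt{\tau/\sigma}$. See Appendix A.6. ∎

In this range $\sigma/d\le c_\alpha^{-1/2}\sqrt{\tau\sigma}/d$. For large constants $\ell$ and $M$, the ratio of the upper and lower bounds therefore tends to one as $\tau/d$ and $\sigma/\sqrt d$ grow.

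### 6.3. Necessity of Hiding the Trusted Nodes

**Proposition 1.** *Draw $G$ from the two-class block model with edge probabilities $d/n$ and $(d-\theta)/n$. Let the trusted set be a fixed set with $\ell/2$ nodes of each class, and let all other labels be independent and uniform. An attacker who knows this set can inject at most $\ell d$ nodes in expectation, with degrees distributed like those of the set's neighbors, so that every classifier that ignores node names has expected error at least $\frac12\big(1-\ell(d+1)/n\big)$.*

The proof is in Appendix A.7.

## 7. Related Work

**Certificates against injection.** The threat model comes from [1]. Later work gave collective certificates [2], following [4], and deterministic certificates based on voting over subgraphs [3]. These apply to arbitrary graphs and need no hidden sample, but each has a finite injection budget.

**Robust community detection.** Cai and Li [5] allow a limited number of arbitrary outlier nodes. Later algorithms tolerate a small constant fraction of corrupted nodes [6, 7] or edges [8]. The spectral constraint in (2) is related to the submatrix constraints of [6, 7]. Charikar, Steinhardt and Valiant [9, 10] handle an adversarial majority, with a required signal that grows polynomially in the inverse of the genuine fraction. Our bounds do not depend on that fraction.

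**Sybil defense.** SybilLimit [11] and Gatekeeper [12] bound the number of accepted fake nodes per attack edge, when attack edges are few. Bressan et al. [13] use label queries to find up to $n$ injected nodes that have few genuine neighbors. These results identify fake nodes more precisely than Theorem 3, but do not apply when every genuine node is attacked.

**Techniques.** Proportional fairness comes from network rate control [16], and the objective of (5) resembles the Poisson likelihood of [17]. Spreading a relaxation over all plausible solutions is familiar from list-decodable learning [18, 19]. The attack in Theorem 5 uses the Grassmann consistency test from work on 2-to-2 games [20]. Lemma 5 adapts the arguments of [21, 22].

To our knowledge, no earlier work certifies graph-based node classification with both the number of injected nodes and the number of attack edges unrestricted, or determines the optimal dependence on $\tau$.

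## 8. Limitations and Future Work

Our guarantees concern the fraction of correct predictions and say nothing about a specified node. They need a spectral margin that sparse benchmarks such as Cora-ML and Citeseer are unlikely to have. We have not run experiments, and the programs would be expensive on large graphs.

The lower bounds hold over all graphs with the given parameters. Exactly random block models may admit better defenses. For more than two classes, Theorem 1 does not reach the linear rate. Using node features and extending the method to recommender systems remain open.

## 9. Conclusion

On homophilous graphs with small spectral noise, a degree budget and a few hidden labels certify node classification against any number of injected nodes. The optimal two-class error is of order $\tau\sigma/(d\theta)$. On expanders, the optimal filtering loss is asymptotically $\sqrt{\tau\sigma}/d$. Both are attained in polynomial time.

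## Appendix A. Theoretical Proofs

Sums over pairs of nodes are over ordered pairs.

### A.1. Proof of Theorem 1 and Corollary 1

**Lemma 1.** *Let $P^*$ be optimal for (2) or (5), and let $P$ be feasible and within $\xi$ of the optimum. Then $P_{uv}\ge(1-\sqrt{2\xi})P^*_{uv}$ for every pair in the logarithmic sum.*

*Proof.* Let $F$ be the objective and $r_{uv}=P_{uv}/P^*_{uv}$. Then

$$
F(P)-F(P^*)=\langle\nabla F(P^*),P-P^*\rangle-\sum(r_{uv}-1-\ln r_{uv}).
$$

The inner product is nonpositive by optimality. Each summand is nonnegative, so each is at most $\xi$. Finally, $r-1-\ln r\ge(1-r)^2/2$ for $0<r\le1$. ∎

In the next three lemmas, $G$ is homophilous, $G'$ is any graph containing $G$ as an induced subgraph, $\tau\ge d$, and $P$ is the fair kernel. For $v\in\mathcal V$, define

$$
a_v=\sum_{u\in\mathcal V:\,y_u=y_v}P_{uv},\qquad b_v=\sum_{u\in\mathcal V:\,y_u\ne y_v}P_{uv}.
$$

**Lemma 2.** *If $T$ lies in one class and $|T|=\beta n$, then $\sum_{v\in T}b_v\le2(\sigma/\theta)\sqrt\beta\,n^2$.*

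*Proof.* On $\mathcal V\times\mathcal V$ we have $Q-\bar A\circ P=(Q-A\circ P)+W\circ P$. By (1) and (2), this matrix has norm at most $2\sigma$. Its entry at a pair with different labels is at least $(\theta/n)P_{uv}$. Multiplying by $\mathbf 1_T$ on the left and by the indicator of the other classes on the right gives $(\theta/n)\sum_{v\in T}b_v\le2\sigma\sqrt{|T|n}$. ∎

A **cell** is the set of light nodes, or the set of heavy nodes, of one genuine class. A nonempty cell is **bounded** if $\omega_v:=\sum_u\Omega_{uv}\le\tau$ for all its nodes $v$. Within a cell, $\Omega=A$.

**Lemma 3.** *Let $K$ be a bounded cell. Define $R$ on $K\times K$ by $R_{uv}=1/P_{uv}$ on edges and $R_{uv}=0$ elsewhere. Then $\|R\|\le2\tau$.*

*Proof.* Let $(P^*,Q^*)$ be optimal. It exists because the feasible set is compact and contains a point of finite value. Take $x\ge0$ supported on $K$, and let $D_x=\operatorname{diag}(x)$. For $t\ge0$, put $E_t=(I+tD_x^2)^{-1/2}$ and

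$$
P_t=E_t(P^*+txx^\top)E_t,\qquad Q_t=E_t(Q^*+tD_x\bar AD_x)E_t .
$$

Here $\bar A$ and $W$ are extended by zeros.

The matrix $P_t$ is positive semidefinite and nonnegative, with unit diagonal. Since $\bar A\ge d/n$ on $K\times K$, we have $Q_t\ge(d/n)P_t$ off the diagonal. Since $A'=A$ on $K\times K$,

$$
A'\circ P_t-Q_t=E_t\big(A'\circ P^*-Q^*+tD_xWD_x\big)E_t .
$$

The middle factor lies between $\pm\sigma(I+tD_x^2)$ in the semidefinite order, so the product lies between $\pm\sigma I$. Thus $(P_t,Q_t)$ is feasible.

The derivative of the objective at $t=0$ is therefore nonpositive:

$$
\sum_{\Omega_{uv}=1}\frac{x_ux_v}{P^*_{uv}}\le\sum_v\omega_vx_v^2\le\tau\|x\|^2 .
$$

Lemma 1 with $\xi=1/8$ gives $x^\top Rx\le2\tau\|x\|^2$. As $R$ is symmetric and nonnegative, its norm is attained at a nonnegative vector. ∎

**Lemma 4.** *In a bounded cell $K$ of size $\kappa n$, the expected number of misclassified nodes is at most $n\min\{\kappa,\varepsilon\kappa^{-3/2}\}$.*

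*Proof.* Write $J=\tau/d\ge1$.

*Step 1: within-class similarity.* Let $T\subseteq K$ be nonempty, with $|T|=\beta n$. Put $s=\sqrt{\beta\kappa}$ and $m=n^{-2}\sum_{v\in T}a_v$. Homophily gives

$$
\mathbf 1_T^\top A\mathbf 1_K\ge nds\,(s-\sigma/d).
$$

By Cauchy–Schwarz, Lemma 3 and (1),

$$
(\mathbf 1_T^\top A\mathbf 1_K)^2\le(\mathbf 1_T^\top R\mathbf 1_K)\,\big(\mathbf 1_T^\top(A\circ P)\mathbf 1_K\big)\le2\tau sn\,(\mu dnm+\sigma sn).
$$

If $s\ge\sigma/d$, these combine to give $s(s-\sigma/d)^2\le2J(\mu m+s\sigma/d)$. The left side is at least $s^3-2s\sigma/d$, because $s\le1$. Hence

$$
s^3\le2\mu Jm+4Js\sigma/d. \tag{6}
$$

If $s<\sigma/d$, then $s^3\le s\sigma/d$, so (6) holds as well.

*Step 2: margins.* Let $\Delta_v=(a_v-2b_v)/n$. For $\eta\ge0$, take $T=\{v\in K:\Delta_v\le\eta\}$. Lemma 2 gives $m\le(4\sigma/\theta+\eta)\sqrt\beta$. Substituting in (6), and using $s\le\sqrt\beta$ and $\theta\le d$, yields

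$$
\beta\le\kappa^{-3/2}\mu J\,(12\sigma/\theta+2\eta). \tag{7}
$$

*Step 3: the vote.* Fix $v$. Let $Z_i=P_{vs_i}$ if $y_{s_i}=y_v$, and $Z_i=-P_{vs_i}$ otherwise. An error at $v$ implies $\sum_iZ_i\le0$.

On $[0,1]$ we have $2^{-t}\le1-t/2$ and $2^t\le1+t$, so $\mathbb E\,2^{-Z_i}\le1-\Delta_v/2$. By Markov's inequality,

$$
\Pr[g_v\ne y_v]\le\min\{1,e^{-\ell\Delta_v/2}\}. \tag{8}
$$

The right side equals $\Pr[\eta\ge\Delta_v]$ for an exponential variable $\eta$ of mean $2/\ell$. Summing over $K$ and averaging (7) over $\eta$ gives $n\varepsilon\kappa^{-3/2}$. The bound $\kappa n$ is trivial. ∎

*Proof of Theorem 1.* Light cells are bounded by definition. The $\Omega$-neighbors of a heavy node are heavy, hence genuine, so there are at most $\tau$ of them. Thus all nonempty cells are bounded, and there are at most $2C$. Each contributes at most

$$
\min\{\kappa,\varepsilon\kappa^{-3/2}\}\le\kappa^{3/5}(\varepsilon\kappa^{-3/2})^{2/5}=\varepsilon^{2/5}. \qquad∎
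$$

*Proof of Corollary 1.* All genuine nodes are light, so each class is a bounded cell. Sum Lemma 4 over the classes. ∎

### A.2. Proof of Theorem 2

Here $\mu=1$. Put $\nu=\sigma/\theta$. We may assume $\nu\le1/96$, since otherwise the bound exceeds one.

Suppose $|H|<8\nu n$. The two light cells are bounded and each has at least $n/4$ nodes. By Lemma 4,

$$
\operatorname{err}(g)\le8\nu+16\varepsilon\le200(\tau/d)(\nu+1/\ell).
$$

Now suppose $|H|\ge8\nu n$. Let $\chi\in\{\pm1\}^{\mathcal V}$ encode the labels. On $\mathcal V\times\mathcal V$ we have $S=\frac\theta{2n}\chi\chi^\top+W$, and $H\subseteq\mathcal V$. Comparing the Rayleigh quotients of $\zeta$ and $\chi_H$ gives

$$
\tfrac\theta{2n}\langle\zeta,\chi\rangle^2+\sigma\ge\tfrac\theta{2n}|H|-\sigma .
$$

Thus $\langle\zeta,\chi\rangle^2\ge4\nu n$. For genuine $v$,

$$
(S\zeta)_v=\tfrac\theta{2n}\langle\zeta,\chi\rangle\chi_v+(W\zeta)_v .
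$$

The square of the first term is at least $\theta^2\nu/n$, while $\|W\zeta\|^2\le\sigma^2$. So the first term determines the sign at all but $\nu n$ genuine nodes.

For the sign kernel, each of the remaining nodes has $a_v\ge(1/3-\nu)n$ and $b_v\le\nu n$, hence $\Delta_v\ge1/4$. Inequality (8) holds for any kernel with entries in $[0,1]$ that does not depend on the trusted nodes. Therefore $\operatorname{err}(g)\le\nu+e^{-\ell/8}\le\nu+8/\ell$. ∎

### A.3. Proof of Theorem 3

First drop the last two constraints of (5). A maximizer $P^*$ exists because of the trace penalty. Scaling row and column $v$ by a positive factor preserves feasibility. Differentiating at factor one gives

$$
\tau P^*_{vv}+\frac{\alpha\tau}n\sum_uP^*_{uv}=\#\{\text{light neighbors of }v\}\le\tau .
$$

So $P^*$ satisfies the dropped constraints and is optimal for (5).

Let $T$ be any set of light genuine nodes. Adding $t\mathbf 1_T\mathbf 1_T^\top$ to $P^*$ is feasible for the relaxed program, so

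$$
\sum_{u,v\in T:\ A_{uv}=1}\frac1{P^*_{uv}}\le\tau|T|+\frac{\alpha\tau}n|T|^2\le(1+\alpha)\tau|T|.
$$

By Lemma 1, the same sum for the computed $P$ is at most $(1+\alpha)^2\tau|T|$.

Put $\eta=\alpha\sigma/(2d)$. Take $T$ to be the light genuine nodes $v$ with $\sum_{u\in\mathcal V}P_{uv}<2\eta n$, and let $|T|=\beta n$. By (1) and (4),

$$
\mathbf 1_T^\top(A\circ P)\mathbf 1_T\le(2\eta d+\sigma)|T|=(1+\alpha)\sigma|T|.
$$

By (4) and Cauchy–Schwarz,

$$
(\beta d-\sigma)|T|\le\mathbf 1_T^\top A\mathbf 1_T\le(1+\alpha)^{3/2}\sqrt{\tau\sigma}\,|T|.
$$

Hence $\beta\le(1+2\alpha)\sqrt{\tau\sigma}/d+\sigma/d$.

For a light genuine $v\notin T$, the variables $P_{vs_i}$ are independent, lie in $[0,1]$ and have mean at least $2\eta$. By the Chernoff bound, $v$ is rejected with probability at most $e^{-\eta\ell/4}$. This proves the bound on the loss.

The scores $\frac1\ell\sum_iP_{vs_i}$ sum over $v$ to at most $n/\alpha$. So at most $n/(\alpha\eta)=2dn/(\alpha^2\sigma)$ light nodes are accepted. There are at most $n$ heavy nodes. ∎

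### A.4. Two Tools for the Lower Bounds

**Lemma 5 (Trimming).** *Partition $n_0$ nodes into $I_1,I_2$ with $|I_j|\ge n_0/\sqrt{d_0}$. Let $X$ be the adjacency matrix of a random graph with independent edges, in which every node has at most $d_0|I_j|/n_0$ expected neighbors in $I_j$. Let $\delta\in(0,1)$. With probability at least $1-e^{-n_0}$, one can delete at most $\delta|I_j|$ nodes from each $I_j$ so that the remaining principal submatrix of $X-\mathbb EX$ has norm at most $20\sqrt{d_0}/\delta$.*

*Proof.* Let $D$ be diagonal with $D_{ii}=|I_j|^{-1/2}$ for $i\in I_j$, and let $Z=D(X-\mathbb EX)D$. For sign vectors $x,x'$, the quantity $x^\top Zx'$ is a sum of independent centered terms, one for each unordered pair. The terms are bounded by $2\sqrt{d_0}/n_0$ and have total variance at most $8d_0/n_0$.

Bernstein's inequality gives $\Pr[x^\top Zx'>10\sqrt{d_0}]\le e^{-3n_0}$. By a union bound over the $4^{n_0}$ pairs, $\max_{x,x'}x^\top Zx'\le10\sqrt{d_0}$ with the stated probability.

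By Grothendieck factorization [23], every symmetric $Z$ has a nonnegative diagonal $\Gamma$ with $-\Gamma\preceq Z\preceq\Gamma$ and $\operatorname{tr}\Gamma\le2\max_{x,x'}x^\top Zx'$. Thus $\pm(X-\mathbb EX)\preceq D^{-2}\Gamma$. On each $I_j$, the diagonal entries of $D^{-2}\Gamma$ average at most $20\sqrt{d_0}$. Delete the nodes where they exceed $20\sqrt{d_0}/\delta$. ∎

**Overlays.** Let $(G_z)_{z\in\mathcal Z}$ be finitely many graphs on a common index set, and let each index $i$ have a map $\pi_i$ defined on $\mathcal Z$. Suppose that, for each pair $i,j$, the values $\pi_i(z),\pi_j(z)$ determine whether $ij$ is an edge of $G_z$.

The **overlay** $G'$ has nodes $(i,\pi_i(z))$ over all $i$ and $z$. Its edges join $(i,\pi_i(z))$ to $(j,\pi_j(z))$ for every $z$ and every edge $ij$ of $G_z$. By the assumption, $i\mapsto(i,\pi_i(z))$ embeds $G_z$ as an induced subgraph of $G'$.

We regard this copy as genuine and all other nodes as injected. The graph $G'$ does not depend on $z$. It suffices to prove a lower bound on average over a uniform $z$.

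### A.5. Proof of Theorem 4

Take $c_0=3000$. Let $h$ be the largest power of two not exceeding $\tau/(500d)$. Let $\beta$ be the largest power of two not exceeding $\min\{1/2,h\sigma/(5\theta)\}$. Then

$$
\beta\ge10^{-4}\min\{1,\tau\sigma/(d\theta)\},\qquad\beta\ge1/\sqrt d .
$$

Define $k_1,k_2$ by $2^{k_1}=h/\beta$ and $2^{k_2}=h$. Let $r=(\ell+1)(k_1+1)+3$.

**Types.** Take $n_0$ indices, split into $I_1$ of size $\beta n_0$ and $I_2$. Put $n=0.9n_0$ and $d_0=d/0.9$. An index $i\in I_j$ has a type

$$
(m_i,a_i,b_{i1},\dots,b_{ik_j})\in\mathbb F_2\times(\mathbb F_2^r)^{k_j+1}.
$$

Choose $n_0$ large and sufficiently divisible, and let every type occur equally often in its part. Write $L_i$ for the span of the $b_{it}$.

For $z\in\mathbb F_2^r$, give $i$ the label $y_z(i)=m_i+\langle z,a_i\rangle$. Both classes have $n_0/2$ indices. Let $\pi_i(z)$ list the values $\langle z,b_{it}\rangle$, together with $\langle z,a_i\rangle$ if $i\in I_2$.

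**Edge weights.** Put $U_{ij}=1$ for $i,j\in I_2$. For all other pairs put $U_{ij}=2^r\Pr[x=x']$, where $x,x'$ are independent and uniform on $a_i+L_i$ and $a_j+L_j$. For these pairs, Fourier expansion gives

$$
U_{ij}-1=\sum_{\xi\in\mathbb F_2^r\setminus\{0\}}F_{i\xi}F_{j\xi},\qquad F_{i\xi}=(-1)^{\langle\xi,a_i\rangle}\,\mathbb I[\xi\perp L_i].
$$

Let $F_j$ consist of the rows of $F$ in $I_j$. Its columns are orthogonal, sum to zero, and have squared norm $|I_j|2^{-k_j}$. Hence every row of $U$ sums to $|I_j|$ over $I_j$, and

$$
\|U-\mathbf 1\mathbf 1^\top\|\le\|F_1\|^2+\|F_1\|\|F_2\|\le2\beta n_0/h. \tag{9}
$$

**The graphs.** Independently for each pair $i\ne j$, place a *plain* edge with probability $(d-\theta)/n$, a *signal* edge with probability $\theta U_{ij}/n$, and no edge otherwise. These probabilities are valid for large $n_0$. Let $X^0,X^1$ be the two adjacency matrices.

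The graph $G_z$ has all plain edges, and those signal edges with $y_z(i)=y_z(j)$. The overlay assumption holds. If $i,j\in I_2$, then $\pi_i(z)$ and $\pi_j(z)$ determine both labels. For any other signal edge, $a_i+a_j\in L_i+L_j$, so they determine $y_z(i)+y_z(j)$.

The map $\pi_i$ takes at most $h/\beta$ values for $i\in I_1$, and at most $2h$ values for $i\in I_2$. So each overlay node with index $i$ has degree at most

$$
w_i=(h/\beta)\deg_{I_1}(i)+2h\deg_{I_2}(i),
$$

with degrees taken in $X^0+X^1$. We have $\mathbb Ew_i\le3hd_0\le\tau/150$. Applying Markov's inequality twice, the fraction of a given part with $w_i>\tau$ exceeds $1/30$ with probability at most $1/5$.

Apply Lemma 5 to $X^0$ and to $X^1$ with $\delta=1/30$. Fix an outcome for which both applications succeed and both fractions are at most $1/30$. Delete the trimmed indices and those with $w_i>\tau$. Delete further indices until exactly a tenth of each part is gone.

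Now $n$ indices remain, both classes of every $G_z$ have at least $4n/9$ of them, and the overlay has maximum degree at most $\tau$.

**Homophily.** Let $Y_z$ be the same-label indicator matrix, which is positive semidefinite with unit diagonal. The adjacency matrix of $G_z$ minus its uniform block matrix is

$$
(X^0-\mathbb EX^0)+(X^1-\mathbb EX^1)\circ Y_z+\tfrac\theta n(U-\mathbf 1\mathbf 1^\top)\circ Y_z,
$$

up to a diagonal matrix of norm at most one. By (1), Lemma 5 and (9), its norm is at most $1200\sqrt{d_0}+\frac49\sigma+1\le\sigma$. This holds for every $z$.

**The error.** Let $z$ be uniform and fix the trusted indices. The trusted nodes and their labels are determined by the values of $z$ on the span $\Lambda$ of their type vectors. We have $\dim\Lambda\le\ell(k_1+1)$.

Consider $i\in I_1$ with $a_i\notin\Lambda+L_i$. Its label is uniform given these values and $\pi_i(z)$. So the prediction at the genuine node $(i,\pi_i(z))$ is wrong with probability at least $1/2$.

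The condition on $a_i$ fails for at most a $2^{\ell(k_1+1)+k_1-r}=1/16$ fraction of the original $I_1$. At least $0.8\beta n_0$ surviving indices therefore satisfy it. The average error is at least $0.4\beta n_0/n=4\beta/9$. ∎

### A.6. Proof of Theorem 5

Fix a rational $\delta\in(0,\alpha/8]$, and take $c_\alpha$ large in terms of $\delta$. The hypotheses imply $d\ge\sigma\ge c_\alpha^2$ and $\tau/\sigma\ge c_\alpha$. By the prime number theorem there is a prime $h$ with

$$
(1-\delta)\sqrt{\tau/\sigma}\le h\le\sqrt{\tau/\sigma}.
$$

Let $\beta_0=\min\{1,\sqrt{\tau\sigma}/d\}$, and choose a rational $\beta\in[(1-5\delta)\beta_0,(1-4\delta)\beta_0]$. Both $\beta$ and $1-\beta$ are at least $1/\sqrt d$. Choose $k\ge1$ with $h^k\ge M/(\delta\beta)$, and then $r\ge2k$ with $h^{k(\ell+1)-r}\le\delta$.

**The Grassmann graph.** Its nodes are the $k$-dimensional subspaces of $\mathbb F_h^r$. Two are adjacent if they meet in dimension $k-1$. With $[m]=(h^m-1)/(h-1)$, its eigenvalues are [24, Theorem 9.3.3]

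$$
h^{j+1}[k-j][r-k-j]-[j],\qquad0\le j\le k .
$$

The case $j=0$ is the degree and has multiplicity one. Since $[m-j]\le h^{-j}[m]$ and $[j]\le[k]$, every other eigenvalue is at most $1/h$ times the degree in absolute value.

**The clean graph.** Take $n_0$ indices, with $n_0$ large and sufficiently divisible. Split them into $I_1$ of size $\beta n_0$ and $I_2$. Put $n=(1-\delta)n_0$ and $d_0=d/(1-\delta)$. Assign a subspace $L_i$ to each $i\in I_1$, using every $k$-dimensional subspace equally often.

For $i,j\in I_1$, let $U_{ij}=0$ unless $L_i$ and $L_j$ are adjacent. On adjacent pairs, let $U_{ij}$ be the constant that makes each row sum to $|I_1|$ over $I_1$. Put $U_{ij}=1$ for all remaining pairs. Then $\|U-\mathbf 1\mathbf 1^\top\|\le\beta n_0/h$.

Join each pair $i\ne j$ independently with probability $dU_{ij}/n$. For $i\in I_1$, let $w_i=h\deg_{I_1}(i)+\deg_{I_2}(i)$. Then

$$
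\mathbb Ew_i\le h\beta d_0+d_0\le(1-2\delta)\tau,\qquad\operatorname{Var}w_i\le h\tau .
$$

Chebyshev's inequality gives $\Pr[w_i>\tau]\le1/(4\delta^2\sqrt{\tau\sigma})\le\delta/4$. So with probability at least $1/2$, at most $\delta|I_1|/2$ indices have $w_i>\tau$.

Fix such an outcome for which Lemma 5 also holds with parameter $\delta/2$. Delete both exceptional sets, and further indices until exactly a $\delta$ fraction of each part is gone. The remaining $n$-node graph $G$ satisfies

$$
\big\|A-\tfrac dn\mathbf 1\mathbf 1^\top\big\|\le\frac{\beta d_0}h+\frac{40\sqrt{d_0}}\delta+1\le(1-\delta)\sigma+\delta\sigma=\sigma .
$$

**The attack.** For each linear functional $z$ on $\mathbb F_h^r$, let $G_z=G$. Let $\pi_i(z)=z|_{L_i}$ for $i\in I_1$, and let $\pi_i$ be constant for $i\in I_2$. Form the overlay $G'$.

An index in $I_2$ has one copy, which is genuine for every $z$. If $L_i$ and $L_j$ are adjacent, then $z|_{L_i}$ leaves exactly $h$ possibilities for $z|_{L_j}$. So each copy of $i\in I_1$ has degree at most $w_i\le\tau$. Thus $G'\in B_{\infty,\tau}(G_z)$ for every $z$.

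**The loss.** Let $z$ be uniform and fix the trusted indices. Let $\Lambda$ be the sum of the subspaces of those in $I_1$, so $\dim\Lambda\le k\ell$. Call a surviving $i\in I_1$ *free* if $L_i\cap\Lambda=\{0\}$.

A union bound over the nonzero vectors of $\Lambda$ shows that at most an $h^{k\ell+k-r}\le\delta$ fraction of all subspaces meet $\Lambda$ nontrivially. Hence at least $(1-2\delta)\beta n_0$ indices are free.

Condition on $z|_\Lambda$ and on the filter's randomness. This fixes the accepted set. Each copy of a free index is then genuine with probability $h^{-k}$. The filter therefore accepts, in expectation, at most $Mnh^{-k}\le\delta\beta n$ genuine nodes with free indices. Its average loss is at least

$$
(1-3\delta)\beta\ge(1-8\delta)\beta_0\ge(1-\alpha)\beta_0. \qquad∎
$$

### A.7. Proof of Proposition 1

Let $T$ be the trusted set, $N$ its neighbors outside $T$, and $R$ the remaining nodes. Then $\mathbb E|N|\le\ell d$.

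Condition on $N$, on the labels of $T\cup N$, and on the edges inside $T\cup N$. Since $T$ is balanced, the probability of having no neighbor in $T$ is the same for both classes. So the labels on $R$ remain independent and uniform.

The attacker injects a copy $N'$ of $N$, with the same internal edges and the same edges to $T$. It joins the copy of $u\in N$ to $v\in R$ independently, with probability $(d-\theta)/n$ if $y_u=y_v$ and $d/n$ otherwise.

Exchanging $N$ with $N'$ and flipping every label in $R$ preserves the joint law of the graph and the labels. In particular, $N$ and $N'$ have the same degree distribution. A classifier that ignores node names has the same output law on $R$ before and after the exchange. It therefore errs on at least half of $R$ in expectation, and $\mathbb E|R|\ge n-\ell(d+1)$. ∎
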